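\documentclass[acmsmall,nonacm]{acmart}
\newcommand{\Oh}[1]{\mathrm{O}\!\left(#1\right)}
\newcommand{\Om}[1]{\Omega\!\left(#1\right)}
\newcommand{\ceil}[1]{\left\lceil #1\right\rceil}
\newcommand{\floor}[1]{\left\lfloor #1\right\rfloor}

\begin{document}
\pagestyle{plain}
\title{Deterministic Work Stealing with Optimal Time and Bottleneck Communication Volume}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a deterministic scheduler for tree-shaped computations on synchronous distributed-memory machines. It needs only the links of a bounded-degree expander. With $p$ processors, it executes an unknown binary tree of height $h$ with $n\geq p$ tasks of constant size and duration in time $\Oh{n/p+h}$, and no processor communicates more than $\Oh{h}$ words. The previous deterministic bound for message passing was $\Oh{n/p+h\log p}$ on a complete network. For $h\geq 2\log p$, our communication bound is optimal among time-optimal schedulers that execute each task once, including randomized ones. We extend the scheduler to long indivisible jobs and, on a complete network, to jobs with long descriptions. This makes Sanders' bounds for a MapReduce step hold deterministically and in the worst case, provided that the input has $p^{1+\Omega(1)}$ words, keys are polynomially bounded integers, and the user functions are deterministic and take at least linear time.
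\end{abstract}

\maketitle

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

High-level models of parallel computing leave load balancing to the system. For MapReduce, Sanders \cite{San20} gives bounds on what this costs on a distributed-memory machine with $p$ processing elements (PEs). He measures time, including waiting, and \emph{bottleneck communication volume}, the largest number of words sent and received by one PE. The central difficulty is to distribute jobs of unknown duration without moving much data. He uses randomized work stealing for this, and remarks that randomization should be confined to the places that need it.

Work stealing looks like such a place. When many PEs are idle, a random request reaches any given busy PE in expected constant time. The known deterministic substitute for message passing matches idle and busy PEs by a global operation. This costs $\Theta(\log p)$ time for every level of the task tree \cite{PPSV15}. A sparse network seems to make matters worse, since the PE with the most urgent task can be at distance $\Om{\log p}$ from all idle PEs. We show that this delay has to be paid only once for the whole computation.

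A \emph{tree-shaped computation} is a forest of tasks. Initially, each PE holds at most one root, which has depth $0$. A task can run on any PE that has its description, and it returns nothing to its parent. The description tells which of two kinds the task has.
\begin{itemize}
\item A \emph{divisible} task of depth $k$ is described by at most $s_k$ words, runs for at most $s_k$ cycles, and generates up to two children. We assume $s_k\geq1$.
\item An \emph{atomic} task is described by $\Oh{1}$ words and has no children. It runs for at most $\hat w$ cycles on the PE that starts it.
\end{itemize}
Let $h$ be the largest depth, and let $S=s_0+\cdots+s_h$. Let $w$ be the total time of all tasks, including the constant cost per task of a sequential depth-first traversal. The scheduler knows none of these parameters. An adversary may choose children and running times during the execution.

The PEs are synchronous random access machines. In one cycle, a PE performs one operation or transfers one word over a link. It can interleave a running task with the work of the scheduler. An \emph{expander network} is a regular graph of constant degree on the PEs whose normalized adjacency matrix has second largest eigenvalue $1-\Omega(1)$.%
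\footnote{Such graphs can be constructed for every sufficiently large $p$ \cite{Alon21}, so a complete network contains one. We regard the expander and a spanning tree of depth $\Oh{\log p}$ in it as part of the machine. Logarithms are binary.}
Our main result is the following.

\begin{theorem}\label{thm:main}
For every constant $\epsilon>0$, there is a deterministic scheduler that executes any tree-shaped computation on an expander network with worst-case time and bottleneck communication volume
\begin{equation}\label{eq:main}
(1+\epsilon)\frac{w}{p}+\Oh{\hat w+S+\log p}
\quad\text{and}\quad
\Oh{S+\log p},
\end{equation}
respectively. Every task is executed once, and a PE never holds more than $\Oh{h+1}$ tasks.
\end{theorem}

The bounds include all scheduling decisions and the detection of termination. The communication volume depends on neither $w$ nor $\hat w$. In particular, a PE that stays idle does not keep sending requests.

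The basic special case is \emph{backtrack search}: one binary tree with $n\geq p$ tasks of constant size and duration. Here $h\geq\log p-1$, so we get time $\Oh{n/p+h}$ and volume $\Oh{h}$. This matches the randomized time bound of Karp and Zhang \cite{KZ93}. Section~\ref{s:lb} shows that for $h\geq2\log p$, neither randomization nor a complete network reduces the volume that a time-optimal scheduler needs.

We then return to MapReduce. In one step, a function $\mu$ turns each input element into key--value pairs, the pairs are grouped by key, and a function $\rho$ is applied to each group. As in \cite{San20}, $w$ and $\hat w$ are the total and the largest time of these calls, $m$ is the total size of the input, intermediate and output data, and $\hat m$ bounds the data consumed or produced by one call. For this application we use a \emph{complete network}, where any PE can send to any other and messages wait in buffers until they are read.

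\begin{theorem}\label{thm:mr}
Consider a MapReduce step whose input has $n\geq p^{1+\eta}$ words, for a constant $\eta>0$, and whose keys are nonnegative integers bounded by $n^{\mathrm{O}(1)}$. Assume that $\mu$ and $\rho$ are deterministic and take time at least linear in the data they consume and produce. If each PE holds $\Oh{m/p+\hat m}$ input words, the step can be executed deterministically on a complete network with worst-case time and bottleneck communication volume
\[
\Oh{\frac wp+\hat w+\log p}\quad\text{and}\quad\Oh{\frac mp+\hat m+\log p}.
\]
Each PE ends up with $\Oh{m/p+\hat m}$ output words.
\end{theorem}

The assumptions on $n$ and on the keys are needed only for grouping.

Section~\ref{s:related} reviews earlier work, and Section~\ref{s:lb} proves the lower bound. Section~\ref{s:alg} describes the scheduler. It runs $\Oh{h+\log p}$ phases, in each of which a PE exchanges a constant number of tasks with its neighbors. A single phase can take $\Theta(\log p)$ steps even when most PEs are idle. However, the set of PEs that have not finished it shrinks geometrically, and Section~\ref{s:time} uses this to show that the phases overlap. Sections~\ref{s:jobs} and~\ref{s:shuffle} prove Theorem~\ref{thm:mr}. Section~\ref{s:conclusion} discusses what remains open.

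%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Related Work}\label{s:related}

Karp and Zhang \cite{KZ93} obtain time $\Oh{n/p+h}$ for backtrack search with a randomized algorithm on a complete network. Like them, we work depth-first and give away the shallowest tasks. Ranade \cite{Ran91} obtains optimal speedup on a butterfly network, also using randomization. Blumofe and Leiserson \cite{BL99} analyze randomized work stealing for fully strict computations, which may contain joins, and bound its expected total communication. Sanders \cite{San02} analyzes random polling for tree-shaped computations with atomic pieces of work. Our model is a variant of his.

The best deterministic bounds for backtrack search that we know from the literature are $\Oh{(n/p+h)(\log\log\log p)^2}$ on a CRCW PRAM, by Herley, Pietracaprina and Pucci \cite{HPP02}, and $\Oh{n/p+h\log p}$ on a complete network, by Pietracaprina et al.\ \cite{PPSV15}. Theorem~\ref{thm:main} improves both time bounds on a weaker machine. The algorithm of \cite{PPSV15} needs only constant space per PE when a node can be used to access its parent; ours does not have this property. Karypis and Kumar \cite{KK94} study schemes that start a global balancing phase once enough PEs are idle. Our scheduler can be viewed as a local, pipelined version of such a scheme.

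Wu and Kung \cite{WK91} count the tasks that are executed away from the PE that generated them. They prove upper and lower bounds of order $ph$ for deterministic schedulers with balanced load. Their cost measure leaves out the work of deciding which tasks to move. We reach this bound with all costs included and with the communication spread evenly over the PEs.

Expanders have long been used for balancing a given set of tokens \cite{PU89,Gho99}. Local protocols in which the set of unserved nodes shrinks geometrically appear in the routing schemes of Upfal \cite{Upf92} and of Arora, Leighton and Maggs \cite{ALM96}, and in Pippenger's self-routing superconcentrators \cite{Pip96}. Lemma~\ref{lem:peel} is a standard statement of this kind, and the exponential weights in Lemma~\ref{lem:pipe} resemble the analysis in \cite{Upf92}. Neighbors wait for each other as in Awerbuch's synchronizer $\alpha$ \cite{Awe85}. Our contribution is a protocol in which the same process also decides \emph{when} to balance, so that it can handle tasks that multiply and run for unknown times.

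From \cite{San20} we take four ideas for the MapReduce application: sorting jobs by length, letting overloaded PEs go on strike, evaluating jobs twice to learn their output sizes, and assigning keys to PEs by prefix sums. Our proofs do not use the theorems of that paper.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Lower Bounds}\label{s:lb}

Every scheduler needs time $w/p$. It also needs the time of the longest atomic task and of the longest path of divisible tasks, which can be $\hat w$ and $S$. For backtrack search, this gives $\Om{n/p+h}$.

For communication, we consider schedulers that execute each task once and learn about its children only by executing it. Children appear on the PE that executed the parent. Moving a task to another PE is a \emph{migration} and costs at least one word. All other communication is free.

\begin{theorem}\label{thm:lb}
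Let $C\geq1$ be a constant, let $p$ be sufficiently large, and let $h\geq2\log p$. Suppose that a randomized scheduler of this kind executes every binary tree of height at most $h$ with $n$ unit-time tasks in expected time at most $C(n/p+h)$. Then on some such tree it performs $\Om{ph}$ migrations in expectation. Hence its expected bottleneck communication volume is $\Om{h}$.
\end{theorem}

\begin{proof}
Fix a positive integer constant $K$ with $2^K\geq64CK$. Put $q=\floor{p/2^{K+1}}$ and $g=\floor{h/(2K)}\geq h/(4K)$. A \emph{block} is a complete binary tree of height $K$ in which one leaf is marked, uniformly and independently at random. A \emph{chain} consists of $g$ blocks, where the marked leaf of each block is the root of the next one. We take a balanced binary tree with $q$ leaves and make each leaf the root of a chain. The result has height at most $\log p+gK\leq h$ and at most $qg2^{K+1}\leq ph$ tasks. So the expected running time is at most $2Ch$.

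Consider one block. Fix the scheduler's random bits and the marks of all other blocks. Until the marked leaf is executed, the run does not depend on which leaf is marked. This determines an order in which the leaves of the block are tried, with ties broken in a fixed way. The position of the marked leaf in this order is uniform. Call the block \emph{unlucky} if this position exceeds $2^{K-1}$, which happens with probability $1/2$.

Call a block \emph{local} if none of its tasks other than its root migrates. A local block is executed by one PE. If it is also unlucky, at least $2^{K-1}$ steps pass between the executions of its root and its marked leaf. These time intervals are disjoint along a chain. The expected number of unlucky local blocks in a chain is therefore at most
\[
\frac{2Ch}{2^{K-1}}\leq\frac{h}{16K}\leq\frac g4 .
\]
A chain has $g/2$ unlucky blocks in expectation, so it has at least $g/4$ nonlocal blocks in expectation. Different nonlocal blocks account for different migrations. The expected total is at least $qg/4=\Om{ph}$, and some fixed tree attains this bound.
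\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Work Stealing on an Expander}\label{s:alg}

\subsection{The Communication Graph}

Choose a constant $\delta\leq1/4$ such that $1/\delta$ is an integer and $(1+\delta)/(1-3\delta)\leq1+\epsilon$. Add loops to the network so that its random walk stays in place with probability $1/2$. Then take a constant power and replicate all edges. This yields a $d$-regular multigraph $G$ such that $d$ is a constant multiple of $4/\delta$, and all nontrivial eigenvalues of its normalized adjacency matrix $P$ have absolute value at most $\lambda$, where $\lambda^2\leq\delta^3/32$.

Each PE has $d$ \emph{ports}, one for each incident edge of $G$. An edge of $G$ is a walk of constant length in the network, and each PE lies on $\Oh{1}$ of these walks. Thus all PEs can send a word on all ports in constant time, and relaying increases the bottleneck volume by a constant factor only. From now on, neighbors are neighbors in $G$. All entries of $P^t$ are at least $1/p-\lambda^t$, so $G$ has diameter at most $\Delta=\ceil{\log p}$.

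We use the integer constants
\[
a=(1-\delta/4)d,\qquad b=(1-\delta/2)d,\qquad R=6/\delta,\qquad N=20d/\delta .
\]
In each phase, a PE will spread its surplus tasks over $a$ ports and receive tasks on at most $b<a$ ports. The following lemma shows that this is possible for many PEs at once. For a set $X$ of PEs, let $B(X)$ be the set of PEs with more than $b$ ports leading into $X$. Let $Z(X)$ be the set of PEs with more than $d-a$ ports leading into $B(X)$.

\begin{lemma}\label{lem:peel}
If $|X|\leq(1-\delta)p$, then $|Z(X)|\leq|X|/2$.
\end{lemma}

\begin{proof}
The vector $P\mathbf 1_X-(|X|/p)\mathbf 1$ has squared norm at most $\lambda^2|X|$. Its entries on $B(X)$ exceed $\delta/2$. Hence $|B(X)|\leq4\lambda^2|X|/\delta^2$. Counting the ports that lead into $B(X)$ gives $|Z(X)|\,\delta d/4\leq d\,|B(X)|$. So $|Z(X)|\leq16\lambda^2|X|/\delta^3\leq|X|/2$.
\end{proof}

\subsection{The Scheduler}

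Each PE has a \emph{pool} of tasks, a \emph{stack} of tasks, and a \emph{worker} that runs one task at a time. The PE \emph{holds} all these tasks, including the running one. Tasks are tagged with their depth. A free worker takes the top task of the stack. If the stack is empty, it takes any task from the pool. When a task ends, the worker pushes its children on the stack.

Each PE passes through phases $\ell=0,1,2,\ldots$ at its own pace. The \emph{level} of phase $\ell$ is $k(\ell)=\floor{\ell/R}$. A PE \emph{enters} a phase, is \emph{inside} it for a while, and then \emph{leaves} it. On leaving phase $\ell$, it sends a \emph{notice} for $\ell$ on every port. All PEs start inside phase $0$, with their root, if any, in the pool.

Time is divided into \emph{rounds}. A round begins with a \emph{work part}, in which every worker gets $c$ cycles. A \emph{control part} with four steps follows. The messages of one step arrive before the next step.
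\begin{enumerate}
\item Every PE that is inside a phase and holds no task leaves the phase.
\item Every PE that has received at least $d-b$ notices for some phase $\ell$ sends a \emph{request} for $\ell$ on all ports, unless it has done so before. This does not depend on its own phase or load.
\item Every PE that is inside a phase $\ell$ and has received requests for $\ell$ on at least $a$ ports leaves the phase. It chooses $a$ of these ports and deals its entire pool to them, as evenly as possible by number of tasks. It keeps its stack and its running task.
\item Every PE that is between two phases performs one step of the transition described next. All PEs store arriving words in buffers.
\end{enumerate}

In the \emph{transition} from phase $\ell$ to phase $\ell+1$, a PE sends a \emph{parcel} on every port, at one word per port and round. The parcel contains the tasks dealt to that port, and it may be empty. The PE waits until it has sent all its parcels and received a parcel of phase $\ell$ on every port. The received tasks form its next pool. If $k(\ell+1)=k(\ell)$, it now enters phase $\ell+1$. Otherwise, with $k=k(\ell)$, it proceeds as follows.
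\begin{enumerate}
\item[(i)] It executes the divisible tasks of the next pool, at one cycle per round, and replaces them by their children.
\item[(ii)] If the worker is running a divisible task of depth $k$, it waits for this task to end.
\item[(iii)] It moves the tasks of depth $k+1$ from the stack to the next pool, and enters phase $\ell+1$ in the same step.
\end{enumerate}
The next pool becomes available to the worker only when the PE enters the new phase. Until then, the worker continues with its running task and its stack.

To detect the end, call a PE \emph{active in phase $\ell$} if, on entering this phase, it holds a divisible task or has a nonempty stack. On entering phase $\ell$, PE $i$ computes a number $x_i(\ell)$. This number is $\ell$ if $i$ is active. Otherwise it is the maximum of $x_j(\ell-1)$ over $j=i$ and all neighbors $j$, where $x_j(-1)=-1$. The numbers travel with the parcels. If $x_i(\ell)<\ell-\Delta$, the PE \emph{stops}: it takes no part in phase $\ell$, executes all tasks it still holds, and joins a barrier on the spanning tree. It keeps relaying messages until the barrier completes.

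A PE cannot enter phase $\ell+1$ before its neighbors have left phase $\ell$. So the phases of neighbors differ by at most one. A PE therefore needs counters and buffers for only $\Oh{1}$ phases at a time; it discards requests for phases it has left. By Lemma~\ref{lem:inv} below, pools have constant size and step (iii) moves at most two tasks from the bottom of the stack. Thus the control part takes constant time. We choose the constant $c$ so that this time is at most $\delta c$.

For later use, we allow up to $\delta p$ PEs to go \emph{on strike}. The worker of such a PE finishes its running task, but starts no other task until the PE stops. The PE performs the control part as usual. We prove Theorem~\ref{thm:main} in this more general setting.

\subsection{Space and Communication}

\begin{lemma}\label{lem:inv}
Depths on a stack are nondecreasing from bottom to top, and each depth occurs at most twice. When a PE enters a phase of level $k$, the following hold.
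\begin{enumerate}
\item[(a)] Divisible tasks in its pool have depth $k$, and atomic ones have depth at most $k$. Tasks on its stack have depth greater than $k$. A running divisible task has depth at least $k$.
\item[(b)] Its pool contains at most $N$ tasks.
\end{enumerate}
\end{lemma}

\begin{proof}
A worker starts either a deepest task of its stack, or a pool task when the stack is empty. Nothing is pushed while the task runs. So its children, of which there are at most two, are deeper than all tasks on the stack. This proves the first claim.

Property (a) holds initially. Within level $k$, the worker pushes only tasks of depth greater than $k$, and parcels only move tasks between pools of level $k$. When the level changes, steps (i) and (ii) eliminate all divisible tasks of depth $k$, and step (iii) removes depth $k+1$ from the stack. This gives (a) for level $k+1$.

For (b), we first claim that a PE $j$ receives at most $b$ nonempty parcels in phase $\ell$. The first $d-b$ notices for $\ell$ reach $j$ before it sends its request for $\ell$. Their senders have therefore left the phase without that request and have dealt no tasks to $j$. This proves the claim.

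Let $\gamma=b/a\leq1-\delta/4$. If all pools have at most $y$ tasks on entering phase $\ell$, then each PE receives at most
\[
b\ceil{y/a}\leq\gamma y+d
\]
tasks in that phase. Suppose that the bound $N$ holds in the first phase of a level. Since $\gamma N+d\leq N$, it holds in all phases of the level. In the last of these $R$ phases, a PE receives at most
\[
\gamma^RN+\frac{d}{1-\gamma}\leq \mathrm{e}^{-3/2}N+\frac{4d}{\delta}\leq\frac N4+\frac{4d}{\delta}
\]
tasks. Step (i) at most doubles this number, and step (iii) adds at most two. The result is at most $N/2+8d/\delta+2\leq N$.
\end{proof}

\begin{lemma}\label{lem:stop}
There is a number $L\leq R(h+1)+\Delta$ such that every PE stops exactly when it enters phase $L$. At that moment it holds at most $N+1$ tasks, all of them atomic.
\end{lemma}

\begin{proof}
Let $\ell_0$ be the first phase in which no PE is active, and put $L=\ell_0+\Delta$. Lemma~\ref{lem:inv}(a) gives $\ell_0\leq R(h+1)$. Atomic tasks have no children, so no PE is active in a later phase either.

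Let $\ell<L$. If $\ell<\Delta$, then $x_i(\ell)\geq-1\geq\ell-\Delta$. Otherwise, some PE is active in phase $\ell-\Delta$. Its value spreads by one edge per phase, so again $x_i(\ell)\geq\ell-\Delta$. On the other hand, $x_i(L)\leq\ell_0-1<L-\Delta$. Finally, a PE that is not active holds only atomic tasks, at most $N$ in its pool and one in its worker.
\end{proof}

Put $s_k=1$ for $k>h$. For phase $\ell$, a PE sends and receives $\Oh{1}$ notices, requests, parcels and tasks. By Lemma~\ref{lem:inv}, their total length is $\Oh{s_{k(\ell)}}$. By Lemma~\ref{lem:stop},
\begin{equation}\label{eq:sum}
\sum_{\ell<L}s_{k(\ell)}\leq RS+\Delta=\Oh{S+\log p}.
\end{equation}
The barrier adds $\Oh{1}$ words per PE. This proves the communication bound of Theorem~\ref{thm:main}. The bound on the number of stored tasks follows from Lemma~\ref{lem:inv}. No task is ever duplicated.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
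\section{Overlapping the Phases}\label{s:time}

Call a round \emph{full} if at least $(1-2\delta)p$ PEs are inside a phase during its work part and still hold a task at the end of the work part. These PEs need not be in the same phase. They obtain no tasks from outside during the work part. So the worker of each of them is busy for all $c$ cycles, unless it is on strike. The number of full rounds is therefore at most
\begin{equation}\label{eq:full}
\frac{w}{(1-3\delta)pc}.
\end{equation}
It remains to count the other rounds.

Rounds are numbered from $1$. For $0\leq\ell<L$, let $u_\ell(t)$ be the number of PEs that have not left phase $\ell$ by the end of round $t$. This includes PEs that have not yet entered it. The function $u_\ell$ is nonincreasing, and $u_\ell(t)=p$ for $t\leq0$.

A transition out of a phase of level $k$ sends and receives $\Oh{s_k}$ words, executes $\Oh{1}$ divisible tasks of depth $k$, and waits for at most one more. It never waits for an atomic task. Hence, for $1\leq\ell\leq L$, there is a positive integer $c_\ell=\Oh{s_{k(\ell-1)}}$ with the following property. If a PE and all its neighbors have left phase $\ell-1$ by the end of round $t-c_\ell$, then the PE enters phase $\ell$ before round $t$ begins. Put $c_0=0$, $u_{-1}=0$, and $\alpha=(d+1)/\delta$.

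\begin{lemma}\label{lem:rec}
If round $t$ is not full, then for all $0\leq\ell<L$,
\[
u_\ell(t)\leq\tfrac12\,u_\ell(t-1)+\alpha\,u_{\ell-1}(t-c_\ell).
\]
\end{lemma}

\begin{proof}
Let $Y$ be the set of PEs that have not entered phase $\ell$ when round $t$ begins. By the choice of $c_\ell$, we have $|Y|\leq(d+1)u_{\ell-1}(t-c_\ell)$. If $|Y|>\delta p$, the claim follows from $u_\ell(t)\leq p<|Y|/\delta$. So assume that $|Y|\leq\delta p$.

Let $X$ be the set of PEs that have not left phase $\ell$ after step~1 of round $t$. Every PE in $X\setminus Y$ was inside phase $\ell$ during the work part and held a task at its end. Since the round is not full,
\[
|X|\leq(1-2\delta)p+|Y|\leq(1-\delta)p .
\]

Consider a PE $i\in X\setminus(Y\cup Z(X))$. At least $a$ of its ports lead to PEs outside $B(X)$. Each such PE has at least $d-b$ ports leading out of $X$, so it has received $d-b$ notices for $\ell$. It has not stopped, because its neighbor $i$ has not left phase $\ell$. Thus it has sent its request by the end of step~2. Consequently, $i$ leaves the phase in step~3. Lemma~\ref{lem:peel} now gives
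\[
u_\ell(t)\leq|Z(X)|+|Y|\leq\tfrac12|X|+|Y|\leq\tfrac12u_\ell(t-1)+\alpha\,u_{\ell-1}(t-c_\ell).\qedhere
\]
\end{proof}

The lemma applies to all phases in the same round. This is why the logarithmic delays of the phases do not add up.

\begin{lemma}\label{lem:pipe}
All PEs have left phase $L-1$ once $\Oh{S+\log p}$ rounds that are not full have passed.
\end{lemma}

\begin{proof}
Let $t_1<t_2<\cdots$ be the rounds that are not full; we let rounds continue after the computation ends. For $\ell\geq0$, put $v_\ell(r)=u_\ell(t_r)$ if $r\geq1$ and $v_\ell(r)=p$ if $r\leq0$. Put $v_{-1}=0$. We have $t_r-j\geq t_{r-j}$ for $0\leq j<r$. So monotonicity and Lemma~\ref{lem:rec} give
\[
v_\ell(r)\leq\tfrac12v_\ell(r-1)+\alpha\,v_{\ell-1}(r-c_\ell)\qquad\text{for }r\geq1 .
\]
Let $\Gamma_\ell=c_0+\cdots+c_\ell$. We claim that
\[
v_\ell(r)\leq f_\ell(r):=p\,(4\alpha)^\ell\,(3/4)^{r-\Gamma_\ell}.
\]
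For $r\leq0$, this holds because $f_\ell(r)\geq p$. For $r\geq1$, we use induction on $\ell$ and, for fixed $\ell$, on $r$. The first term of the recurrence is at most $\frac23f_\ell(r)$. The second is at most $\frac14f_\ell(r)$. This proves the claim.

The integer $v_{L-1}(r)$ is therefore zero as soon as
\[
r>\Gamma_{L-1}+\frac{L\log(4\alpha)+\log p}{\log(4/3)} .
\]
By (\ref{eq:sum}) and Lemma~\ref{lem:stop}, the right-hand side is $\Oh{S+\log p}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Only the time bound remains. A round takes at most $(1+\delta)c$ cycles. By (\ref{eq:full}) and Lemma~\ref{lem:pipe}, all PEs have left phase $L-1$ after
\[
\frac{1+\delta}{1-3\delta}\cdot\frac wp+\Oh{S+\log p}
\]
cycles. They all stop within $c_L=\Oh{S}$ further rounds. By Lemma~\ref{lem:stop}, each of them then finishes its remaining tasks in time $\Oh{\hat w+1}$. The barrier takes time $\Oh{\log p}$.
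\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Jobs with Long Descriptions}\label{s:jobs}

A call of $\mu$ or $\rho$ is an indivisible job whose description can be long. It cannot be treated as an atomic task directly, since an atomic task may be passed on in every phase. We therefore let a description travel only until its job has been separated from all other jobs. From then on, a pointer travels instead. We must also ensure that fetching descriptions causes little waiting, and that no PE fetches or produces too much data. The result is a deterministic version of the work stealing theorem of \cite{San20} that also balances the output.

\begin{theorem}\label{thm:jobs}
Consider independent deterministic jobs with total time at most $w$ and individual time at most $\hat w$. Let their descriptions and outputs have at most $m$ words in total and $\Oh{\hat m}$ words per job. Assume that each job takes time at least linear in the length of its description and output, and that each PE initially holds $\Oh{m/p+\hat m}$ words of descriptions. On a complete network, the jobs can be executed deterministically in time $\Oh{w/p+\hat w+\log p}$ with bottleneck communication volume $\Oh{m/p+\hat m+\log p}$, such that each PE ends up with $\Oh{m/p+\hat m}$ output words.
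\end{theorem}

\begin{proof}
We first prove the statement with an additional term $\Oh{M}$ in the time bound, where $M$ is the smallest power of two that is at least twice the largest description volume on one PE. We have $M=\Oh{m/p+\hat m}$, and the PEs compute $M$ on the spanning tree.

\emph{The task tree.} Each PE pads its descriptions so that their lengths are powers of two. It sorts them into buckets by length and writes them, longest first, into an array of $M$ cells. Every description then starts at a multiple of its length, and the unused cells come last. Each cell is tagged with the padded length of its description, or as unused. This takes time $\Oh{M}$.

A divisible task of depth $k$ is an aligned subarray of $M/2^k$ cells, and the whole array is the root. The task inspects its first cell. If that cell is unused, there are no children. If the subarray is a single description, the executing PE keeps it in local memory. The only child is then an atomic task, a \emph{stub}, which names this PE and the address and length of the description. Otherwise the children are the two halves of the subarray. By alignment, no description is cut.

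Executing a divisible task takes constant time, since cells are copied only when a task migrates. We can take $s_k=\Oh{\ceil{M/2^k}}$ and $h\leq\log M+1$, so $S=\Oh{M}$. There are at most $2pM$ divisible tasks. To execute a stub, a worker fetches the description if it is on another PE, and then runs the job. We count the waiting time as part of the running time of the stub.

\emph{Fetching.} Fix a PE $i$. A description of length $M/2^k$ kept by $i$ is fetched only if its stub, which has depth $k+1$, leaves $i$. By Lemma~\ref{lem:inv}(a), the stub cannot leave before $i$ enters level $k+1$. At that moment, all such stubs that $i$ has not started are in its pool, and $i$ generates no further ones. So at most $N$ descriptions of each length are ever fetched from $i$. Let their lengths be $y_1\geq\cdots\geq y_r$. Then $\sum_jy_j\leq2NM$ and
\begin{equation}\label{eq:fetch}
\sum_{j,j'}\min(y_j,y_{j'})\leq2\sum_jj\,y_j\leq2\sum_{k\geq0}N^2(k+1)\frac{M}{2^k}=8N^2M .
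\end{equation}

We extend the control part by a constant amount of work. In each round, PE $i$ reads one waiting fetch message, if there is any, and appends it to a queue. It also sends one word for the fetch at the head of the queue, and moves this fetch to the tail unless it is complete. PEs continue this service until the final barrier completes.

Fetch $j$ waits at most $r$ rounds to be read. While it is in the queue, fetch $j'$ is served at most $\min(y_j,y_{j'})$ times. Since all lengths are at least one, fetch $j$ completes within $\mathrm{O}(\sum_{j'}\min(y_j,y_{j'}))=\Oh{M}$ rounds. By (\ref{eq:fetch}), all fetches from all PEs together cause $\Oh{pM}$ waiting time. The computation therefore has total time $\Oh{w+pM}$, and its atomic tasks take time $\Oh{\hat w+M}$. Theorem~\ref{thm:main} allows running times that depend on the schedule. It gives time $\Oh{w/p+\hat w+M+\log p}$. Apart from the fetches that a PE itself issues, its communication volume is $\Oh{M+\log p}$.

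\emph{Strikes.} Give every job a charge of $\Oh{\hat m}$, and suppose that all PEs know the total charge $V\leq m$. A PE goes on strike when the jobs it has completed have total charge above $V/(\delta p)$. At most $\delta p$ PEs do so, as Sections~\ref{s:alg} and~\ref{s:time} permit. A PE completes at most $N+1$ jobs after it stops. Hence the jobs of one PE have total charge $V/(\delta p)+\Oh{\hat m}=\Oh{m/p+\hat m}$.

We run the computation twice. In the first run, the charge of a job is the length of its description, so $V$ can be computed beforehand. Outputs are measured and discarded. In the second run, the charge is the length of the description plus the length of the output, whose sum is now known. In both runs, the charges bound the fetched data up to a constant factor. In the second run, they also bound the output.

\emph{Removing the term $M$.} Let $m_0$ and $\hat m_0$ be the actual total and largest description lengths. By assumption, $m_0/p+\hat m_0=\Oh{w/p+\hat w}$. We use the convention that $m$ and $\hat m$ are, up to constant factors, the data volumes of the calls whose times are measured by $w$ and $\hat w$.%
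\footnote{This is how the parameters are defined for a MapReduce step, and Theorem~\ref{thm:jobs} is to be read with this convention. If $m$ and $\hat m$ are arbitrary upper bounds, its time bound has the additional term $\Oh{m/p+\hat m}$.}
Then likewise $m=\Oh{w}$ and $\hat m=\Oh{\hat w}$, and so $M=\Oh{w/p+\hat w}$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Shuffling}\label{s:shuffle}

It remains to group the pairs by key. We follow \cite{San20}, but replace hashing by sorting. We use Leighton's columnsort \cite{Lei85}: if $s$ divides $r$ and $r\geq2(s-1)^2$, an $r\times s$ matrix can be sorted by a constant number of passes, each of which either sorts up to $s$ columns of length $r$ or applies a fixed permutation. The permutations are transpositions of the layout and shifts.

\begin{lemma}\label{lem:shuffle}
Under the assumptions of Theorem~\ref{thm:mr}, suppose that each PE holds $\Oh{m/p+\hat m}$ words of key--value pairs. Then the pairs can be grouped deterministically with time and bottleneck communication volume $\Oh{m/p+\hat m+\log p}$. Each group ends up on one PE, and each PE receives $\Oh{m/p+\hat m}$ words.
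\end{lemma}

\begin{proof}
Let $Q\geq8$ be the smallest power of two that is at least $n/p$ and at least the volume of pairs on every PE. Then $Q=\Oh{m/p+\hat m}$, $Q\geq p^\eta$, and $Q\geq n^{\eta/(1+\eta)}$. Thus a PE can sort $\Oh{Q}$ keys in time $\Oh{Q}$ by radix sort. For each of its pairs, a PE creates a record of constant size with the key, the length and the location of the pair. It adds dummies to obtain exactly $Q$ records. For sorting, we may assume that $p$ is a power of two, by letting some PEs simulate two.

Let $\sigma$ be the largest power of two with $2\sigma^2\leq Q$. To sort the records of $q>1$ PEs, we apply columnsort with $s=\min(q,\sigma)$ and $r=qQ/s\geq2s^2$. Each column is sorted recursively by $q/s$ PEs. Since $\sigma=\Om{p^{\eta/2}}$, the recursion has constant depth. So sorting all records takes a constant number of local radix sorts and data exchanges. In each exchange, a PE sends and receives $\Oh{Q}$ words. Together with a barrier, this takes time $\Oh{Q+\log p}$.

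Let $m'$ be the total length of all pairs. By a prefix sum and a segmented broadcast, every record learns the total length $y$ of the pairs with a smaller key. Its pair is assigned to PE $1+\floor{py/m'}$. Equal keys get the same destination. A group has length $\Oh{\hat m}$, so each PE is assigned $m'/p+\Oh{\hat m}$ words. One exchange reports the destinations to the PEs that hold the pairs, and another one delivers the pairs. The receivers group them by radix sort.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mr}]
Every data word is consumed or produced by a call, so $m=\Oh{w}$ and $\hat m=\Oh{\hat w}$. Apply Theorem~\ref{thm:jobs} to the calls of $\mu$, then Lemma~\ref{lem:shuffle}, and then Theorem~\ref{thm:jobs} to the calls of $\rho$. Each stage leaves $\Oh{m/p+\hat m}$ words on every PE, which is what the next stage requires.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
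\section{Conclusions and Future Work}\label{s:conclusion}

For tree-shaped computations, the guarantees of work stealing require neither random choices nor a dense network. A fixed set of neighbors suffices, and each PE moves only a constant number of tasks per level of the tree.

Our constants depend on $\epsilon$ and on the expansion of the network, and they are large. Whether the protocol works well with small degrees is a question for experiments. The protocol also relies on every PE performing its control part. It tolerates a small fraction of workers that strike, but not PEs that fail.

Three theoretical problems remain. The first is a deterministic shuffle with linear work for small inputs or long keys. By Theorem~\ref{thm:jobs}, this is all that is needed to remove these two restrictions from Theorem~\ref{thm:mr}. The second is to handle joins on distributed memory. A result must then return to a prescribed PE, whereas our scheduler chooses every destination itself. The third is a deterministic $\Oh{n/p+h}$ bound for best-first branch-and-bound, the other problem studied by Karp and Zhang. There, a PE cannot tell locally whether its tasks are needed, so it does not know when to consider itself idle.

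\end{document}
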